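\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Spanning Tree Law for the Spectrum of\\ Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network with small filters can relate distant pixels only through its depth. We determine the cost of doing so for networks with infinitely many channels. In the sparse regime, or edge of chaos, the eigenvalue of an interaction among a set of pixels is of the order of $\prod_e|e|^{-(D+2)}$, times an explicit function of depth and image size. The product runs over the edges of a minimum spanning tree of the set, and $D$ is the dimension of the pixel lattice. The law is the same for ReLU and for smooth activations, and for the covariance and tangent kernels. We then find the asymptotic learning curve of every square-integrable target. An interaction of range $r$ is learned from polynomially many samples in $r$, with a sharp exponent, and a depth of order $r^2$ is optimal. In the low-disorder and high-disorder regimes, regression with the covariance kernel on images needs exponentially many samples at every depth.
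\end{abstract}

\noindent\textbf{MSC codes}: 68T07, 60G60, 60J80, 62G08.

\section{Introduction}

The usual explanation for the success of deep convolutional networks is that they build global features out of local ones. Each layer combines neighboring pixels, so that two pixels at distance $r$ can interact after about $r$ layers. This tells us which functions a network can represent. To know which functions it can learn, and from how many examples, we need the weight that the architecture gives to each interaction.

For wide networks these weights are well defined. As the number of channels grows, a random convolutional network converges to a Gaussian field \cite{novak,garriga}. Bayesian inference is then governed by its covariance kernel, and gradient descent by its tangent kernel \cite{jacot,arora}. The weights in question are the eigenvalues of these kernels.

For fully connected ReLU networks, the decay rate of the eigenvalues does not depend on the depth \cite{bb}. Di Lillo, Marinucci, Salvi and Vigogna \cite{dmsv} showed that depth becomes visible once the whole spectrum is regarded as a probability distribution, the \emph{spectral law}. They divided activations into three classes, low-disorder, sparse and high-disorder, and placed ReLU in the sparse class. They suggested that sparse networks regularize themselves, and they left convolutional architectures as an open problem. Behind their work is a broader question: does the classification decide what a deep network can learn? We show that for convolutional networks it does.

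\subsection*{Our approach}

In a convolutional network every pixel has its own multipole, so the spectral law describes a random configuration on the pixel lattice $\Z^D$. We read this configuration off a branching random walk that runs from the output to the input. The walk is subcritical, critical or supercritical in the three regimes of \cite{dmsv}. At criticality its typical outcomes involve so many pixels that they act on data as a ridge penalty. Learning is decided by the rare outcomes in which a few prescribed pixels are occupied, and our main task is to estimate their probability. Our contributions are as follows.

\begin{enumerate}[itemsep=2pt]
\item In the sparse regime we determine, up to constants, the eigenvalues of bounded degree whose range is at most of the order of the square root of the depth. They obey a spanning tree law with the universal exponent $D+2$. In the other two regimes they decay exponentially with the range (Theorem~\ref{thm:spec}).
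\item In the sparse regime we prove that regression acts as an explicit filter on the harmonics of the target, with a ridge that the network supplies by itself (Theorem~\ref{thm:curve}).
\item We deduce the sample complexity of an interaction, optimized over depth and regularization. For the covariance kernel it is polynomial in the range if and only if the network is sparse (Theorem~\ref{thm:samples}).
\item We find a critical lattice dimension below which each single pixel affects a fixed share of the variance. It is $4$ for ReLU and $2$ for smooth activations (Theorem~\ref{thm:pixel}).
\end{enumerate}

\subsection*{Comparison with the existing literature}

The spectra of convolutional kernels have been studied at fixed depth: for one convolutional layer in \cite{mm}, for hierarchies of non-overlapping patches in \cite{xiao,cfw}, and through the associated function spaces in \cite{bietti}. Geifman et al.\ \cite{geifman} allow overlapping filters and bound the decay of the eigenvalues in the frequency. The closest idea is Xiao's principle of space and frequency \cite{xiao}, in which an eigenvalue is governed by a minimal tree joining the relevant pixels inside the graph of the architecture. There the depth is fixed and the filters grow. Here the filters are fixed and overlap, the depth diverges, and exponentially many trees contribute. The spanning tree in the pixel lattice, the exponent $D+2$ and the dependence on the regime all emerge from their sum.

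Large depth has been studied through the propagation of signals and gradients. This gives an effective receptive field of radius $\sqrt L$ at depth $L$ \cite{luo}, and identifies the edge of chaos as the condition for training very deep convolutional networks \cite{xbssp,xps}. For a fixed data set, very deep kernels degenerate \cite{xps,rbu}. We let the data set grow with the depth, and we obtain a statistical reason to work at the edge of chaos, which persists when optimization is exact. The depth limit of the centered fully connected kernel is analyzed in \cite{dmm}.

Several of our tools are borrowed. The branching interpretation of compositional kernels is due to \cite{dfgs,ltb}. The scalar estimates for critical branching are classical \cite{slack}. The fact that a nearly diagonal part of a kernel acts as a ridge is central in \cite{gmmm,haas}, and our leave-one-out argument is in the spirit of \cite{mr}. The threshold in Theorem~\ref{thm:pixel} is the critical exponent of the heat equation with absorption \cite{gv}; see \cite{lz} for branching random walks of finite variance. We prove the versions that we need.

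\section{Background and notation}

\subsection{Random fields on products of spheres}

Pixels are indexed by $\Z^D$, $D\ge1$, and $|p|$ is the supremum norm of $p\in\Z^D$. An image is a family $x=(x_p)$ of points of $\S^d$, $d\geq1$. We endow images with the product $\mu$ of the uniform probability measures, and write $\|\cdot\|$ for the norm of a function in $L^2(\mu)$. For a finitely supported $m:\Z^D\to\N$, let $\mathcal H_m$ be the tensor product over $p$ of the spherical harmonics of degree $m_p$ in $x_p$. We denote its dimension by $n_m$ and put $|m|=\sum_pm_p$. Every $f\in L^2(\mu)$ has an orthogonal expansion $f=\sum_mf_m$ with $f_m\in\mathcal H_m$. We think of $f_m$ as an interaction among the pixels of $\supp m$.

Our kernels have the form $F(x,x')=F(u)$, where $u_p=x_p\cdot x'_p$ and $F(u)=\sum_zF_zu^z$ is a power series in finitely many variables with non-negative summable coefficients. By the Funk--Hecke formula \cite{ah}, the integral operator of $F$ acts on $\mathcal H_m$ as the scalar
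\begin{equation}\label{eq:fh}
C_m(F)=\E\Big[F(U)\prod_pG_{m_p,d}(U_p)\Big].
\end{equation}
Here the $U_p$ are independent with density proportional to $(1-u^2)^{d/2-1}$ on $[-1,1]$, and $G_{\ell,d}$ is the Gegenbauer polynomial normalized by $G_{\ell,d}(1)=1$. Writing $F(0)$ and $F(1)$ for the values at the constant vectors, we have $\sum_mn_mC_m(F)=F(1)$.

\subsection{Random convolutional networks}

Let $Q=\{-1,0,1\}^D$. The network with activation $\sigma$ is
\[
T_0(x;p)=\sum_{e\in Q}W^{(0)}_ex_{p+e}+b^{(0)},\qquad
T_n(x;p)=\sum_{e\in Q}W^{(n)}_e\sigma\big(T_{n-1}(x;p+e)\big)+b^{(n)} .
\]
Its parameters have independent centered Gaussian entries, calibrated as in \cite{dmsv}. Biases have variance $\Gamma_b\in[0,1)$, and first-layer weights have variance $3^{-D}(1-\Gamma_b)$. The other weights have variance $3^{-D}\Gamma_W$ divided by the number of incoming channels, where $\Gamma_W=(1-\Gamma_b)/\E[\sigma(\xi)^2]$ and $\xi\sim\mathcal N(0,1)$. The readout is dense: layer $L\ge1$ has one channel and separate parameters at each site, and the output is
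\[
T_L(x)=|\Lambda|^{-1/2}\sum_{p\in\Lambda}T_L(x;p),\qquad \Lambda=\{p:|p|\le M\},\quad M\geq0 .
\]

Let $\kappa(u)=\Gamma_b+\Gamma_W\E[\sigma(\xi)\sigma(\xi')]$, where $\xi,\xi'$ are standard Gaussians with correlation $u$. By the Hermite expansion of $\sigma$, this is a probability generating function. Let $P\psi(p)=3^{-D}\sum_{e\in Q}\psi(p+e)$, and let $P^n(p,p')$ be the corresponding transition probabilities. Define functions $K_n(p;u)$ and $\Theta_n(p;u)$ by
\begin{equation}\label{eq:rec}
K_0=\Theta_0=\Gamma_b+(1-\Gamma_b)Pu,\qquad K_{n+1}=P\kappa(K_n),\qquad
\Theta_{n+1}=K_{n+1}+P\big(\kappa'(K_n)\Theta_n\big).
\end{equation}
In the limit of infinitely many channels, the covariance kernel $K$ and the tangent kernel $\Theta$ of the output are the averages over $p\in\Lambda$ of $K_L(p;u)$ and $\Theta_L(p;u)$ \cite{novak,garriga,arora}. All our results concern these two kernels. The \emph{spectral law} is the distribution
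\[
\P(X_L=m)=n_mC_m(K).
\]

Following \cite{dmsv}, the regime is \emph{low-disorder}, \emph{sparse} or \emph{high-disorder} according as $\kappa'(1)$ is smaller than, equal to or larger than $1$. Throughout, we assume that for some $\beta\in(0,1]$
\begin{equation}\label{eq:ass}
\kappa''(1-t)\asymp t^{\beta-1},\qquad 0<t\le 1/2 .
\end{equation}
This holds with $\beta=1$ for every non-affine $\sigma$ with two weak derivatives in Gaussian $L^2$. It holds with $\beta=1/2$ for ReLU and leaky ReLU, for which $\kappa''(u)$ is a multiple of $(1-u^2)^{-1/2}$. In the sparse regime we also assume $\kappa'(\Gamma_b)>0$, that is, $\Gamma_b>0$ or $\E[\xi\sigma(\xi)]\ne0$.

\subsection{Kernel regression}

For $F\in\{K,\Theta\}$ we normalize the non-constant part and set
\[
\Phi=\frac{F}{F(1)-F(0)},\qquad \lambda_m=C_m(\Phi).
\]
For $F=K$ and $m\ne0$, Proposition~\ref{prop:brw} shows that $\P(X_L=m\mid X_L\ne0)$ lies between $n_m\lambda_m$ and $2n_m\lambda_m$.

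We observe $N$ independent copies $(x^i,y^i)$ of a pair $(x,y)$ with $x\sim\mu$, $\E[y^2]<\infty$ and $\E[y\mid x]=f(x)$. Let $\mathbf\Phi$ be the Gram matrix and $\mathbf y$ the vector of labels. The estimator with ridge $\rho\ge0$ is
\[
\hat f=\sum_i\mathbf v_i\,\Phi(x^i,\cdot),\qquad \mathbf v=(\mathbf\Phi+\rho I)^{-1}\mathbf y,
\]
with a pseudo-inverse if needed. For $F=K$ this is a posterior mean. For $F=\Theta$ and $\rho=0$ it is the limit of kernel gradient descent started from zero. Since $\rho$ is arbitrary, the normalization entails no loss of generality.

Positive constants $c,C,L_0,r_0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\sigma,\Gamma_b,d,D$ and on the parameters $k,R$ below. They never depend on $L,M,N,\rho$ or on the positions of the pixels.

\section{Main results}

The \emph{spanning cost} of a finite non-empty set $A\subset\Z^D$ is
\[
\W(A)=\prod_{e}|e|^{D+2},
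\]
where $e$ runs over the edges of a minimum spanning tree of $A$ and $|e|$ is the distance between its endpoints. A single point has cost $1$. Our first result describes the spectrum.

\begin{theorem}\label{thm:spec}
Let $|m|=k\ge1$, $A=\supp m$ and $r=\diam A$. Then $\lambda_m=0$ if $r>2(L+1)$. Moreover:
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $\kappa'(1)<1$, then $\P(\diam\supp X_L\ge s\mid X_L\neq0)\le Ce^{-cs}$ for all $L$ and $s$. In particular, $\lambda_m\le Ce^{-cr}$ for $F=K$.
\item {\bf Sparse.} If $\kappa'(1)=1$, then for $F=K$ and for $F=\Theta$ the following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $R\geq1$. If $A\subset\Lambda$, $r\le R\sqrt L$ and $L\ge L_0$, then
\begin{equation}\label{eq:law}
\lambda_m\asymp\frac1{L\,\big(|\Lambda|+L^{D/2}\big)\,\W(A)}\,.
\end{equation}
\item For all $A$ and $L$, $\lambda_m$ is at most $Ce^{-cr^2/L}$ times the right-hand side of \eqref{eq:law}.
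\end{enumerate}
\item {\bf High-disorder.} If $\kappa'(1)>1$, then $\lambda_m\le Ce^{-cL}$ for $F=K$. In particular, $\lambda_m\le Ce^{-cr}$.
\end{itemize}
\end{theorem}

Eigenvalues alone do not in general determine the error of regression. Our second result shows that in the sparse regime they do.

\begin{theorem}\label{thm:curve}
Let $\kappa'(1)=1$, $F\in\{K,\Theta\}$, $L\ge L_0$ and $N\le\exp(cL^{1/10})$. There is an event $\Omega$, depending only on the inputs and of probability at least $1-\exp(-cL^{1/10})$, such that for every target $f\in L^2(\mu)$ and every $\rho\ge0$
\[
\E\bigg[\one_\Omega\,\Big\|\hat f-\sum_m\frac{N\lambda_m}{1+\rho+N\lambda_m}\,f_m\Big\|^2\bigg]\le C\big(L^{-1/10}+N^{-1}\big)\,\E[y^2].
\]
\end{theorem}

\begin{remark}[Self-regularization]
The effective ridge is $1+\rho$. Even at $\rho=0$, when noisy labels are fitted exactly, the effect of the noise on the prediction vanishes as $L$ and $N$ grow in the above range. This is a precise form, for convolutional networks, of the self-regularization suggested in \cite{dmsv}. We have not optimized the exponent $1/10$.
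\end{remark}

We now compare the regimes, giving each its best depth and its best ridge.

\begin{definition}[Sample complexity]
Fix a law of $(x,y)$ with $\|f\|=1$ and $\E[(y-f(x))^2]\le1$. Let $N_L(f)$ be the least $N$ such that $\P(\|\hat f-f\|\le1/2)\ge1/2$ for some $\rho\ge0$, or $\infty$ if there is none. The sample complexity of $f$ is $N_*(f)=\min_LN_L(f)$.
\end{definition}

\begin{theorem}\label{thm:samples}
Let $f\in\mathcal H_m$ with $|m|=k$, $A=\supp m\subset\Lambda$ and $r=\diam A\ge r_0$.
\begin{itemize}[leftmargin=*]
\item {\bf Sparse.} If $\kappa'(1)=1$ and $\log|\Lambda|\le r^{1/11}$, then for $F=K$ and for $F=\Theta$
\[
N_*(f)\asymp|\Lambda|\,r^2\,\W(A),
\]
and this order is attained at depth $L=r^2$.
\item {\bf Low-disorder and high-disorder.} If $\kappa'(1)\ne1$ and $F=K$, then $N_*(f)\ge e^{cr}$ for $D\ge2$, and $N_*(f)\ge e^{cr/\log r}$ for $D=1$.
\end{itemize}
\end{theorem}

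Table~\ref{tab} displays the simplest case.

\begin{table}[h!]
\centering
\caption{An interaction of fixed degree between two pixels at distance $r$ in a planar image ($D=2$), for the covariance kernel and under the conditions of Theorem~\ref{thm:samples}.}\label{tab}
\smallskip
\begin{tabular}{l|cc}
& $\sup_L\lambda_m$ & $N_*(f)$\\ \hline
$\kappa'(1)<1$ & $\lesssim e^{-cr}$ & $\ge e^{cr}$\\
$\kappa'(1)=1$ & $\asymp|\Lambda|^{-1}r^{-6}$ & $\asymp|\Lambda|\,r^6$\\
$\kappa'(1)>1$ & $\lesssim e^{-cr}$ & $\ge e^{cr}$
\end{tabular}
\end{table}

\begin{remark}[Hierarchy]
The spanning tree law quantifies the preference of convolutional networks for features made of parts. Consider two clusters of $j$ pixels each, with distances of order $s$ inside a cluster and $r\geq s$ between the clusters. Their cost is of order $(r\,s^{2j-2})^{D+2}$: the long distance is paid once, however many pixels interact across it. Nothing in the architecture singles out the scales $s$ and $r$.
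\end{remark}

\begin{remark}[Universality]
The exponent $\beta$ does not appear in \eqref{eq:law}. The law holds for ReLU without bias, and for $\tanh$ at the one value of $\Gamma_b$ that makes it sparse. In contrast, ReLU with any fixed $\Gamma_b>0$ has $\kappa'(1)=1-\Gamma_b$ and falls under the exponential lower bound.
\end{remark}

ReLU does differ from smooth activations in the typical part of its spectral law. Define the \emph{influence} of the pixel $p$ by
\[
I_L(p)=\P\big(X_L(p)\ne0\mid X_L\ne0\big).
\]
It equals the mean square change of the limiting field when pixel $p$ is resampled, divided by the mean square change when the whole image is resampled.

\begin{theorem}\label{thm:pixel}
Let $\kappa'(1)=1$ and $M\le\sqrt L$. If $D<2/\beta$, then $\min_{p\in\Lambda}I_L(p)\ge c$ for $L\geq L_0$. If $D\ge2/\beta$, then $\max_pI_L(p)\to0$ as $L\to\infty$.
\end{theorem}

Thus, in dimensions $2$ and $3$, a deep random ReLU network responds to one pixel as strongly as to the whole image, up to a constant. A sparse network with a smooth activation does not.

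\subsection{Idea of the proofs}

The eigenvalue $\lambda_m$ is an average of a mixed derivative of the kernel. Differentiating \eqref{eq:rec} expresses this derivative as a sum over trees, whose branches are random walks from the output to the pixels of $A$. In the sparse regime a branch of height $n$ has weight $n^{-1-1/\beta}$, and a fork at height $n$ has weight $n^{1/\beta-1}$. An additional branch therefore costs $n^{-2}$, whatever the value of $\beta$. Two branches ending at distance $r$ contribute
\[
\sum_nn^{-2}\,n^{-D/2}e^{-cr^2/n}\asymp r^{-(D+2)},
\]
and an induction on the number of pixels produces the spanning tree. The main obstacle is that the derivatives are evaluated at random overlaps, which can be arbitrarily close to the point $1$, where $\kappa$ may be singular. We use concavity to show that the recursion forgets these overlaps fast enough for the total error along every tree to stay bounded. The same estimate shows that almost all the mass of the non-constant part of the kernel sits on monomials involving many pixels. Their Gram matrix is almost the identity, which gives Theorem~\ref{thm:curve}. The details are in Appendix~\ref{app}.

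\section{Conclusions and future work}

For convolutional networks, the classification of \cite{dmsv} has a direct statistical meaning. Sparse networks weigh interactions by a scale-free law, and learn distant ones from polynomially many examples. Outside this regime no depth allows the covariance kernel to do so. Our results concern infinitely many channels and independent uniform pixels, and they leave several questions open.
\begin{itemize}
\item We have treated the tangent kernel only in the sparse regime. The exponential bounds are not claimed for it.
\item The constants in \eqref{eq:law} depend on the degree. Their growth matters for targets with infinitely many harmonics.
\item Pooling, strides and skip connections change the underlying walk, and may change the exponent $D+2$.
\item With finitely many channels, or with correlated pixels, the form of the law is unknown.
\end{itemize}

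\appendix
\section{Proofs}\label{app}

Section~\ref{A1} introduces the branching random walk. Sections~\ref{A2} and~\ref{A3} prove Theorem~\ref{thm:spec}, Section~\ref{A4} proves Theorems~\ref{thm:curve} and~\ref{thm:samples}, and Section~\ref{A5} proves Theorem~\ref{thm:pixel}.

We write $\jp n=n+1$ and $\phi_n^c(p)=\jp n^{-D/2}e^{-c|p|^2/\jp n}$. We use three standard estimates. The first two follow from the local central limit theorem and Hoeffding's inequality \cite{ll}.
\begin{itemize}[itemsep=0pt]
\item $P^n(p,p')\lesssim\phi_n^c(p-p')$ for all $n\geq0$.
\item $P^n(p,p')\gtrsim n^{-D/2}$ if $|p-p'|\le R\sqrt n$ and $n$ is large, depending on $R$.
\item For every $c>0$ there is $c'>0$ such that $\phi_n^c*\phi_j^c\lesssim\phi_{n+j}^{c'}$.
\end{itemize}

\subsection{On the link between the spectrum and a branching random walk}\label{A1}

Consider particles on $\Z^D$, each with a level, that evolve independently. A particle of level $n\ge1$ makes a uniform step in $Q$, and is then replaced by a random number of particles of level $n-1$, with generating function $\kappa$. A particle of level $0$ makes a step, and then becomes a \emph{leaf} with probability $1-\Gamma_b$ or else disappears. Let $Z(p)$ be the number of leaves at $p$.

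By \eqref{eq:rec}, $K_n(p;u)=\E[u^Z]$ for the process started from one particle of level $n$ at $p$. Unless otherwise stated, we start at level $L$ from a uniform site of $\Lambda$, so that $K(u)=\E[u^Z]$. The recursion also shows that $\Theta_n(p;u)$ has non-negative coefficients. Both $K_n(p;u)$ and $\Theta_n(p;u)$ depend only on the sites within distance $n+1$ of $p$, which gives the first assertion of Theorem~\ref{thm:spec}.

Put
\[
s_n=K_n(p;0),\qquad q_n=1-s_n,\qquad g(t)=1-\kappa(1-t).
\]
Then $q_{n+1}=g(q_n)$ and $q_L=\P(Z\ne0)=K(1)-K(0)$. The function $g$ is increasing and strictly concave on $[0,1]$, with $g(0)=0$. We write $g^j$ for its iterates.

\begin{proposition}\label{prop:brw}
One can couple $X_L$ and $Z$ so that, given $Z$, the $X_L(p)$ are independent, $X_L(p)\le Z(p)$, and $\P(X_L(p)=0\mid Z)\le1/2$ when $Z(p)\ge1$. In particular, $q_L/2\le\P(X_L\ne0)\le q_L$. Moreover, for every $F$ as in \eqref{eq:fh} and $|m|=k$,
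\begin{equation}\label{eq:sandwich}
\partial^mF(0)\lesssim C_m(F)\lesssim\E\Big[\partial^mF\big((|U_p|)_p\big)\prod_p(1-|U_p|)^{m_p}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu_\ell(j)=\E[U_0^jG_{\ell,d}(U_0)]$. By Rodrigues' formula, $\nu_\ell(j)=0$ for $j<\ell$, and otherwise
\[
\nu_\ell(j)=\frac{j(j-1)\cdots(j-\ell+1)}{d(d+2)\cdots(d+2\ell-2)}\,\E\big[U_0^{j-\ell}(1-U_0^2)^\ell\big]\ge0 .
\]
Let $n_{\ell,d}$ be the dimension of the harmonics of degree $\ell$. Evaluating the Gegenbauer expansion of $u^j$ at $1$ gives $\sum_\ell n_{\ell,d}\nu_\ell(j)=1$. Also, $\nu_0(j)\le\E[U_0^2]\le1/2$ for $j\ge1$. By \eqref{eq:fh},
\[
C_m(F)=\sum_zF_z\prod_p\nu_{m_p}(z_p).
\]
For $F=K$ this is the coupling. For the lower bound in \eqref{eq:sandwich}, keep the term $z=m$. For the upper bound, replace each $U_p$ by $|U_p|$ in the formula for $\nu_\ell(j)$ and sum over $z$.
\end{proof}

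For $u\in[0,1]^{\Z^D}$ let $t_n(p)=1-K_n(p;u)$. Then $t_{n+1}=Pg(t_n)$ and $0\le t_n\le q_n$.

\begin{lemma}\label{lem:comp}
For $0\le i\le n$ and $0<\eta\le1$,
\begin{equation}\label{eq:comp}
t_n\ge q_nP^{n+1}(1-u),\qquad t_n\ge g^{n-i}(\eta q_i)\,P^{n-i}\one\{P^{i+1}(1-u)\ge\eta\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $t_n\ge a\psi$, with $a\in[0,1]$ and $\psi:\Z^D\to[0,1]$. Concavity gives $g(a\psi)\ge g(a)\psi$, and so $t_{n+1}\ge g(a)P\psi$. Iterating from $t_0=q_0P(1-u)$ gives the first bound. It implies $t_i\ge\eta q_i\one\{P^{i+1}(1-u)\ge\eta\}$, and iterating from there gives the second.
\end{proof}

\subsection{Spectrum in the low and high-disorder regimes}\label{A2}

\begin{proof}[Proof of Theorem~\ref{thm:spec} for $\chi:=\kappa'(1)<1$]
Since $\supp X_L\subset\supp Z$, it is enough to show that $\P(\diam\supp Z\ge s)\lesssim q_Le^{-cs}$ for $4\le s\le2(L+1)$. Let $n=\lfloor s/2\rfloor-2$, and let $V$ count the particles of level $n$ that have a leaf among their descendants. Two leaves at distance at least $s$ have different ancestors of level $n$. Hence the probability in question is at most
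\[
\P(V\ge2)\le\E[V]-\P(V\ge1)=\chi^{L-n}q_n-q_L=q_L\Big(\prod_{i=n}^{L-1}\frac{\chi q_i}{q_{i+1}}-1\Big).
\]
We have $g(1)t\le g(t)\le\chi t$, and $\chi t-g(t)\lesssim t^{1+\beta}$ by \eqref{eq:ass}. Thus $q_i\le\chi^i$ and $\chi q_i/q_{i+1}\le1+C\chi^{\beta i}$. The last display is therefore at most $Cq_L\chi^{\beta n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec} for $\kappa'(1)>1$]
Now $g$ has a unique fixed point $t_*$ in $(0,1]$. Since $g(q_0)\le q_0$, we have $q_n\ge t_*$ for all $n$. By strict concavity, $g(t)\geq(1+c)t$ on $(0,t_*/2]$, and $|g(t)-t_*|\le(1-c)|t-t_*|$ on $[t_*/2,1]$. Hence
\begin{equation}\label{eq:fix}
|g^j(t)-t_*|\le Ct^{-C}e^{-cj},\qquad 0<t\le1 .
\end{equation}
Let the $u_p$ be independent and uniform on $\{0,1\}$. By Proposition~\ref{prop:brw},
\[
\P(X_L=m)\le2^k\,\E\big[2^{-|\supp Z|};Z\ne0\big]=2^k\big(q_L-\E[t_L(0)]\big).
\]
Apply \eqref{eq:comp} with $\eta=3^{-D(i+1)}$. The event $P^{i+1}(1-u)(p)<\eta$ forces $u=1$ on a box of radius $i+1$, so its probability is at most $2^{-i}$. Thus $\E[t_L(0)]\ge(1-2^{-i})g^{L-i}(\eta t_*)$. Take $i=\lfloor\varepsilon L\rfloor$ with $\varepsilon$ a small constant. By \eqref{eq:fix}, both this lower bound and $q_L$ are within $Ce^{-cL}$ of $t_*$. Finally, $\lambda_m\le\P(X_L=m)/t_*$.
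\end{proof}

\subsection{Spectrum in the sparse regime}\label{A3}

In this subsection $\kappa'(1)=1$. Put $\alpha_n=\prod_{i<n}\kappa'(s_i)$ and $\theta_n=\Theta_n(p;0)$, and note that $\Theta_n(p;1)=\jp n$.

\begin{lemma}\label{lem:scalar}
We have
\[
q_n\asymp\jp n^{-1/\beta},\qquad q_n-q_{n+1}\asymp\alpha_n\asymp q_n/\jp n,\qquad \theta_n\gtrsim n,\qquad \jp n-\theta_n\asymp\jp n .
\]
Moreover, $\kappa^{(j)}(1-t)\le C_jt^{1+\beta-j}$ for $j\ge2$ and $0<t\le1$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:ass} gives $1-\kappa'(1-t)\asymp t^\beta$ and $t-g(t)\asymp t^{1+\beta}$. Hence $q_n\downarrow0$ and $q_{n+1}^{-\beta}-q_n^{-\beta}\asymp1$. This gives the orders of $q_n$ and of $\Delta_n=q_n-q_{n+1}$. By convexity,
\[
\kappa'(s_n)\Delta_n\le\Delta_{n+1}\le\kappa'(s_{n+1})\Delta_n,
\]
so that $\alpha_n\le\Delta_n/\Delta_0\le\alpha_n/\kappa'(s_0)$.

Next, $\theta_n=\sum_{i\le n}s_i\alpha_n/\alpha_i\gtrsim n$. The sequence $\delta_n=\jp n-\theta_n$ satisfies $\delta_0=q_0$ and
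\[
\delta_{n+1}=\kappa'(s_n)\delta_n+\jp n(1-\kappa'(s_n))+q_{n+1}\ge\kappa'(s_n)\delta_n+c .
\]
Thus $\delta_n\gtrsim\sum_{i\le n}\alpha_n/\alpha_i\gtrsim\jp n$. Finally, the Taylor coefficients of $\kappa''$ at $1-t$ are non-negative, so $\kappa^{(j)}(1-t)(t/2)^{j-2}/(j-2)!\le\kappa''(1-t/2)$.
\end{proof}

Set $\zeta_n(p)=t_n(p)/q_n\in[0,1]$. By \eqref{eq:ass} and Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:kp}
0\le\kappa'(K_n)-\kappa'(s_n)\lesssim q_n^\beta(1-\zeta_n^\beta)\lesssim(1-\zeta_n)/\jp n .
\end{equation}
The next lemma says that the recursion forgets random overlaps.

\begin{lemma}\label{lem:forget}
Let the $u_p\in[0,1]$ be i.i.d.\ with $\E[1-u_p]=2\eta>0$. There are random variables $Y_n(p)\geq0$ such that, with constants independent of the law of $u_p$,
\[
1-\zeta_n(p)\le C\eta^{-1}\jp n^{-1/2}+Y_n(p),\qquad \E[Y_n(p)]\le\exp\big(-c\eta^2\jp n^{1/4}\big).
\]
\end{lemma}

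\begin{proof}
Let $i=\lfloor\sqrt n\rfloor$ and $Y_n=P^{n-i}\one\{P^{i+1}(1-u)<\eta\}$. By Lemma~\ref{lem:scalar} there is an integer $i'\le C\jp i/\eta$ with $\eta q_i\ge q_{i'}$. Then
\[
g^{n-i}(\eta q_i)\ge q_{n+i'}\ge q_n\big(1-Ci'/\jp n\big),
\]
and \eqref{eq:comp} gives the first bound. The second is Hoeffding's inequality, since $\sum_{p'}P^{i+1}(p,p')^2\lesssim\jp i^{-D/2}\le\jp n^{-1/4}$.
\end{proof}

Now fix points $a_1,\dots,a_k\in\Z^D$, with repetitions allowed. For non-empty $B\subset\{1,\dots,k\}$ write $\W(B)=\W(\{a_i:i\in B\})$. A minimum spanning tree minimizes the sum of any non-decreasing function of the edge lengths. Hence $\W(B)$ is the minimum of $\prod_e(1\vee|e|)^{D+2}$ over all spanning trees on $B$.

Given numbers $b_{n,j}\ge0$, define $H_0(\{i\};p)=P(p,a_i)$, $H_0(B;p)=0$ for $|B|\ge2$, and
\begin{equation}\label{eq:H}
H_{n+1}(B)=P\Big[H_n(B)+\sum_{\pi}b_{n,|\pi|}\prod_{B'\in\pi}H_n(B')\Big],
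\end{equation}
where $\pi$ runs over the partitions of $B$ into at least two blocks.

\begin{proposition}\label{prop:mst}
Let $r_B(p)=\max_{i\in B}|p-a_i|$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $b_{n,j}\lesssim\jp n^{-j}$ for $2\le j\le k$, then $H_L(B;p)\lesssim\W(B)^{-1}\jp L^{-D/2}e^{-c\,r_B(p)^2/\jp L}$ for all $L\ge0$.
\item If $b_{n,2}\gtrsim n^{-2}$ for large $n$, then for every $R\geq1$ we have $H_L(B;p)\gtrsim\W(B)^{-1}L^{-D/2}$ whenever $L\ge L_0$ and $r_B(p)\le R\sqrt L$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|B|$. For a singleton, $H_L=P^{L+1}(\cdot,a_i)$ and both claims hold. Let $|B|\ge2$, let $a$ be one of the points indexed by $B$, and let $r$ be the diameter of these points. By \eqref{eq:H},
\begin{equation}\label{eq:duh}
H_L(B)=\sum_{n<L}\sum_\pi b_{n,|\pi|}\,P^{L-n}\prod_{B'\in\pi}H_n(B').
\end{equation}

(a) Fix $\pi$ with $j$ blocks. Since $r_B(p')^2\ge|p'-a|^2/2+r^2/8$, the induction hypothesis gives
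\[
\prod_{B'\in\pi}H_n(B';p')\lesssim\jp n^{-(j-1)D/2}e^{-cr^2/\jp n}\,\phi_n^c(p'-a)\prod_{B'\in\pi}\W(B')^{-1}.
\]
We have $P^{L-n}\phi_n^c\lesssim\phi_L^{c'}$ and
\[
\sum_{n<L}\jp n^{-1-(j-1)(1+D/2)}e^{-cr^2/\jp n}\lesssim(1\vee r)^{-(j-1)(D+2)}\,e^{-cr^2/(2\jp L)} .
\]
Spanning trees of the blocks can be joined by $j-1$ edges of length at most $r$. Therefore
\[
\W(B)\le(1\vee r)^{(j-1)(D+2)}\prod_{B'\in\pi}\W(B').
\]
Together with $r_B(p)\le|p-a|+r$, these bounds prove (a).

(b) The longest edge of a minimum spanning tree on $B$ has length at least $r/k$. Removing it splits $B$ into $B_1$ and $B_2$ with
\[
\W(B)\gtrsim(1\vee r)^{D+2}\,\W(B_1)\W(B_2).
\]
Let $L_1\geq1$ be a threshold beyond which the bound on $b_{n,2}$ holds, and the induction hypothesis holds with $4R+1$ in place of $R$. Put $n_0=L_1\vee\lceil r^2/(16R^2)\rceil$, so that $n_0\lesssim(1\vee r)^2$. Since $r\le2R\sqrt L$, we have $2n_0\le2L/3$ for large $L$.

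In \eqref{eq:duh} keep only the partition $\{B_1,B_2\}$, the times $n_0\le n\le2n_0$, and the sites $p'$ with $|p'-a|\le\sqrt{n_0}$. For these terms $r_B(p')\le(4R+1)\sqrt n$ and $P^{L-n}(p,p')\gtrsim L^{-D/2}$. Hence
\[
H_L(B;p)\gtrsim n_0\cdot n_0^{-2}\cdot n_0^{D/2}\cdot L^{-D/2}\,\frac{n_0^{-D}}{\W(B_1)\W(B_2)}\gtrsim\frac{L^{-D/2}}{\W(B)}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec} for $\kappa'(1)=1$]
Let $a_1,\dots,a_k$ list the sites of $A$, each $p$ being repeated $m_p$ times. We first work with one output site $p$.

\smallskip\noindent\emph{Step 1: expansion in trees.}
Write $\partial_B=\prod_{i\in B}\partial/\partial u_{a_i}$. For $u\in[0,1)^{\Z^D}$, Fa\`a di Bruno's formula gives
\[
\partial_BK_{n+1}=P\sum_\pi\kappa^{(|\pi|)}(K_n)\prod_{B'\in\pi}\partial_{B'}K_n,
\]
where $\pi$ now runs over all partitions of $B$. Since $K_0$ is affine, iteration yields
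\begin{equation}\label{eq:treeK}
\partial^mK_L(p;u)=\sum_\tau w(\tau)\prod_{v}\kappa^{(j_v)}(K_v).
\end{equation}
The sum is over rooted trees $\tau$ with $k$ labeled leaves, placed at $a_1,\dots,a_k$. Each internal vertex $v$ has a height $n_v$, a site $p_v$ and $j_v\ge1$ children. The root has height $L-1$, heights decrease by one along edges, and the leaves are the children of the vertices of height $0$. The weight $w(\tau)$ is $q_0^kP(p,p_{\rm root})$ times the product of the transition probabilities along the edges. We keep only trees of positive weight. We write $K_v=K_{n_v}(p_v;u)$, and similarly $\Theta_v$, $\zeta_v$ and $Y_v$. There are between $1$ and $k$ vertices of each height, and $\sum_v(j_v-1)=k-1$.

Multiply the right-hand sides of the formulas for $K_0$ and $K_{n+1}$ in \eqref{eq:rec} by $1+\varepsilon$. The derivative of the solution at $\varepsilon=0$ satisfies the recursion for $\Theta_n$. Differentiating the corresponding version of \eqref{eq:treeK} gives
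\begin{equation}\label{eq:treeT}
\partial^m\Theta_L(p;u)=\sum_\tau w(\tau)\Big[(|\tau|+k)\prod_v\kappa^{(j_v)}(K_v)+\sum_v\Theta_v\,\kappa^{(j_v+1)}(K_v)\prod_{v'\ne v}\kappa^{(j_{v'})}(K_{v'})\Big],
\end{equation}
where $|\tau|\le kL$ is the number of internal vertices. Finally, for any numbers $h_{n,j}\ge0$, decomposing at the root shows that
\begin{equation}\label{eq:model}
\sum_\tau w(\tau)\prod_{v:\,j_v=1}\kappa'(s_{n_v})\prod_{v:\,j_v\ge2}h_{n_v,j_v}=q_0^k\,\alpha_L\,H_L(\{1,\dots,k\};p),
\end{equation}
where $H$ solves \eqref{eq:H} with $b_{n,j}=h_{n,j}\alpha_n^j/\alpha_{n+1}$.

\smallskip\noindent\emph{Step 2: lower bound.}
At $u=0$, \eqref{eq:treeK} is \eqref{eq:model} with $h_{n,j}=\kappa^{(j)}(s_n)$. For large $n$ we have $b_{n,2}\asymp q_n^{\beta-1}\alpha_n\asymp n^{-2}$. Thus Proposition~\ref{prop:mst}(b) applies.

In \eqref{eq:treeT} at $u=0$, keep the terms of the inner sum with $j_v=1$ and $n_v\ge L/2$. For large $L$ there are at least $cL$ of them. Each equals $\prod_{v'}\kappa^{(j_{v'})}(s_{n_{v'}})$ multiplied by $\theta_{n_v}\kappa''(s_{n_v})/\kappa'(s_{n_v})\gtrsim1/q_L$. So $\partial^m\Theta_L(p;0)\gtrsim(L/q_L)\,\partial^mK_L(p;0)$. By \eqref{eq:sandwich}, if $L\ge L_0$ and all $a_i$ lie within $(R+1)\sqrt L$ of $p$, then
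\begin{equation}\label{eq:low}
\min\Big\{\frac{C_m(K_L(p;\cdot))}{q_L},\ \frac{C_m(\Theta_L(p;\cdot))}{L}\Big\}\gtrsim\frac{L^{-1-D/2}}{\W(A)}\,.
\end{equation}

\smallskip\noindent\emph{Step 3: averaging along one tree.}
From now on $u_p=|U_p|$. Fix $\tau$. Let $(j'_v)$ be either $(j_v)$, or $(j_v)$ with the entry at one vertex $v_*$ increased by one. We claim that, uniformly in $\tau$ and $v_*$,
\begin{equation}\label{eq:claim}
\E\Big[\prod_{i=1}^k(1-u_{a_i})\prod_v\kappa^{(j'_v)}(K_v)\Big]\lesssim\prod_{v:\,j'_v=1}\kappa'(s_{n_v})\prod_{v:\,j'_v\ge2}q_{n_v}^{1+\beta-j'_v}.
\end{equation}
By Lemma~\ref{lem:scalar}, \eqref{eq:kp} and $\kappa'(s_n)\ge\kappa'(s_0)>0$, the integrand is at most the right-hand side times $C\,\Xi_1\Xi_2$, where
\[
\Xi_1=\exp\Big(C\sum_v\frac{1-\zeta_v}{\jp{n_v}}\Big),\qquad \Xi_2=\prod_{i=1}^k(1-u_{a_i})\prod_v\zeta_v^{-(j'_v-1)} .
\]
By the Cauchy--Schwarz inequality, it suffices to bound the second moments of $\Xi_1$ and $\Xi_2$.

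For $\Xi_1$ we apply Lemma~\ref{lem:forget}, with $\eta$ depending only on $d$. Let $n_*$ be the largest height of a vertex with $Y_v>\jp{n_v}^{-1/2}$, or $0$ if there is none. By Markov's inequality, $\P(n_*=n)\le k\jp n^{1/2}e^{-cn^{1/4}}$. The vertices above height $n_*$ contribute at most $Ck\sum_n\jp n^{-3/2}$ to the exponent, and the others at most $Ck(1+\log\jp{n_*})$. Hence $\Xi_1\lesssim\jp{n_*}^{C}$ and $\E[\Xi_1^2]\lesssim1$.

For $\Xi_2$, assign to each vertex $v$ a set of $j'_v-1$ leaves descending from it, so that the sets are disjoint. To do so, proceed upwards: every vertex receives one leaf from each child, passes one of them to its parent, and keeps the others. The leaf left over at the root can be prescribed. If $v_*$ is present, we choose that leaf below $v_*$ and assign it to $v_*$.

Choose a constant $n_1$ such that $P^{n+1}(\cdot,\cdot)\le1/(8k)$ for $n\ge n_1$. By \eqref{eq:comp}, $\zeta_v\ge P^{n_v+1}(1-u)(p_v)$. If $n_v<n_1$, this gives $\zeta_v\ge3^{-Dn_1}(1-u_{a_i})$ for every leaf $i$ below $v$. The factor of $v$ in $\Xi_2$ is then cancelled, up to a constant, by the leaves assigned to it. If $n_v\ge n_1$, put $\omega_{p'}=P^{n_v+1}(p_v,p')$. The inequality of arithmetic and geometric means, independence and Jensen's inequality give
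\[
\E[\zeta_v^{-2k}]\le\prod_{p'}\E\big[(1-u_{p'})^{-2k\omega_{p'}}\big]\le\Big(\E\big[(1-|U_0|)^{-1/4}\big]\Big)^{8k}<\infty .
\]
Since $\sum_v(j'_v-1)\le k$, H\"older's inequality yields $\E[\Xi_2^2]\lesssim1$. This proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 4: upper bound.}
Let $S$ be the sum \eqref{eq:model} with $h_{n,j}=q_n^{1+\beta-j}$. By Lemma~\ref{lem:scalar},
\[
b_{n,j}\asymp q_n^{1+\beta-j}\big(q_n/\jp n\big)^{j-1}\asymp\jp n^{-j},
\]
so Proposition~\ref{prop:mst}(a) applies to $S$. By \eqref{eq:sandwich}, \eqref{eq:treeK} and \eqref{eq:claim}, $C_m(K_L(p;\cdot))\lesssim S$.

In \eqref{eq:treeT} we bound $\Theta_v$ by $\jp{n_v}$ and use \eqref{eq:claim} again. Compared with the term of $\tau$ in $S$, a vertex with $j_v=1$ produces a factor $O(\jp{n_v}q_{n_v}^{\beta-1})=O(1/q_L)$, and there are at most $kL$ such vertices. A vertex with $j_v\ge2$ produces a factor $O(L/q_L)$, and there are fewer than $k$ of them. Hence $C_m(\Theta_L(p;\cdot))\lesssim(L/q_L)S$. Altogether,
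\begin{equation}\label{eq:up}
\max\Big\{\frac{C_m(K_L(p;\cdot))}{q_L},\ \frac{C_m(\Theta_L(p;\cdot))}{L}\Big\}\lesssim\frac{e^{-cr^2/L}\,\phi_L^c(p-a_1)}{L\,\W(A)}\,.
\end{equation}

\smallskip\noindent\emph{Step 5: the readout.}
We have $K(1)-K(0)=q_L$ and $\Theta(1)-\Theta(0)\asymp L$. The average of $\phi^c_L(p-a_1)$ over $p\in\Lambda$ is at most $C\min\{|\Lambda|^{-1},L^{-D/2}\}$, so \eqref{eq:up} gives (b). If $a_1\in\Lambda$, at least $c\min\{|\Lambda|,L^{D/2}\}$ sites of $\Lambda$ lie within $\sqrt L$ of $a_1$. Summing \eqref{eq:low} over them gives (a).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:curve} and~\ref{thm:samples}}\label{A4}

For $J\ge2$ write $\Phi=\Phi(0)+\Phi_1+\Phi_2$, where $\Phi_2$ collects the monomials $u^z$ with $|\supp z|>J$. All three terms are positive semidefinite kernels. Let $\gamma_J=\Phi_2(1)$, so that $\Phi_1(1)=1-\gamma_J$. Since $\E[U^{2z}]\le2^{-|\supp z|}$, Jensen's inequality gives $\|\Phi_2(x,\cdot)\|^2\le\gamma_J^22^{-J}$ for every $x$. The Gram matrix of $\Phi_2$ is therefore $\gamma_JI+\Delta$, where the operator norm of $\Delta$ satisfies
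\begin{equation}\label{eq:delta}
\E\|\Delta\|^2\le N^2\gamma_J^2\,2^{-J}.
\end{equation}

\begin{lemma}\label{lem:gamma}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\kappa'(1)=1$, $F\in\{K,\Theta\}$ and $J=L^{1/10}\geq2$, then $1-\gamma_J\lesssim L^{-1/10}$.
\item In any regime, if $F=K$ and $L\ge CJ$, then $\gamma_J\ge e^{-CJ}$ for $D\ge2$, and $\gamma_J\ge e^{-CJ\log J}$ for $D=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the $u_p$ be independent, equal to $0$ with probability $1/J$ and to $1$ otherwise. Then $\E[u^z]\ge1/4$ if $|\supp z|\le J$, and so $1-\gamma_J\le4\,\E[\Phi(u)-\Phi(0)]$. Put $e_n=\E[1-\zeta_n(0)]$. By Lemma~\ref{lem:forget}, $e_n\lesssim L^{-1/10}$ for $n\geq L^{9/10}$. For $F=K$ we have $\E[\Phi(u)-\Phi(0)]=e_L$, and the claim follows.

For $F=\Theta$ let $d_n=\E[\Theta_n(0;u)]-\theta_n$. From \eqref{eq:rec}, \eqref{eq:kp} and $\Theta_n\le\jp n$ we get $d_{n+1}\le d_n+e_{n+1}+Ce_n$. Thus $d_L\lesssim L^{9/10}$, while $\Theta(1)-\Theta(0)\asymp L$.

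(b) Here $\gamma_J=\P(|\supp Z|>J)/q_L$. Let $h$ be the least integer with $2^{Dh}>J$. We force one particle to fill a cube of side $2^h$ with leaves.

A particle at the lowest corner of a cube of side $2^j$ can send descendants to the lowest corners of its $2^D$ dyadic subcubes. It takes $D$ generations of splitting in place, followed by $2^{j-1}$ generations of motion. This prescribes the steps of at most $C2^j$ particles, and asks each of them to have at least two children. Each requirement has probability at least a positive constant, because $\kappa$ is not affine.

Apply this for $j=h,\dots,1$, and ask the resulting particles of level $0$ to stay in place and become leaves. The number of requirements is at most $C\sum_{j=0}^h2^{D(h-j)}2^j$. This is $O(J)$ for $D\ge2$ and $O(J\log J)$ for $D=1$. The construction starts at level $Dh+2^h-1\le CJ$, and a particle of that level exists with probability at least $q_L$.
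\end{proof}

\begin{lemma}\label{lem:loo}
Let $\Psi$ be a kernel as in \eqref{eq:fh}, let $\tilde\rho>0$, and suppose that
\[
\delta:=\frac{\Psi(1)-\Psi(0)}{\tilde\rho}+\frac1N\le2 .
\]
Let $f^\circ$ be the estimator with kernel $\Psi$ and ridge $\tilde\rho$, and let $\bar f=\sum_m\frac{NC_m(\Psi)}{\tilde\rho+NC_m(\Psi)}f_m$. Then $\E\|f^\circ-\bar f\|^2\le C\delta\,\E[y^2]$, with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_\Psi$ be the reproducing kernel norm. The function $\bar f$ minimizes the quadratic functional
\[
\mathcal J(\varphi)=\E\big[(y-\varphi(x))^2\big]+\tilde\rho\,\|\varphi\|_\Psi^2/N .
\]
Hence $\|\varphi-\bar f\|^2\le\mathcal J(\varphi)-\mathcal J(\bar f)$, and $\mathcal J(\bar f)\le\E[y^2]$. It suffices to prove that $\E[\mathcal J(f^\circ)]\le(1+C\delta)\mathcal J(\bar f)$.

Add an independent sample $(x^0,y^0)$, and let $f^+$ be the estimator based on all $N+1$ samples. Put
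\[
\mathcal Q(\varphi)=\sum_{i=1}^N\varphi(x^i)^2+\tilde\rho\|\varphi\|_\Psi^2,\qquad h=\sup_{\varphi\neq0}\frac{\varphi(x^0)^2}{\mathcal Q(\varphi)} .
\]
The reproducing property gives $|\varphi(x^0)-\varphi(x^i)|^2\le4(\Psi(1)-\Psi(0))\|\varphi\|_\Psi^2$. Averaging over $i$ shows that $h\le8\delta$.

Let $e=y^0-f^\circ(x^0)$ and $e_+=y^0-f^+(x^0)$. The difference $f^+-f^\circ$ minimizes $\mathcal Q(\varphi)+(e-\varphi(x^0))^2$. Solving this problem gives $e=(1+h)e_+$ and $\mathcal Q(f^+-f^\circ)=he_+^2$. Since $N\delta\ge1$, it follows that
\begin{align*}
Ne^2+\tilde\rho\|f^\circ\|_\Psi^2&\le N(1+h)^2e_+^2+(1+\delta)\tilde\rho\|f^+\|_\Psi^2+(1+1/\delta)he_+^2\\
&\le(1+C\delta)\big(Ne_+^2+\tilde\rho\|f^+\|_\Psi^2\big).
\end{align*}
The left-hand side has expectation $N\E[\mathcal J(f^\circ)]$. By exchangeability and the minimality of $f^+$, the last bracket has expectation at most
\[
\E\Big[\sum_{i=0}^N(y^i-f^+(x^i))^2+\tilde\rho\|f^+\|_\Psi^2\Big]\le(N+1)\mathcal J(\bar f).\qedhere
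\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Take $J=L^{1/10}$, $N\le e^{J/10}$ and $\Omega=\{\|\Delta\|\le2^{-J/4}\}$. By \eqref{eq:delta}, $\P(\Omega^c)\le N^22^{-J/2}\le e^{-J/10}$. Let $\Psi=\Phi(0)+\Phi_1$ and $\tilde\rho=\rho+\gamma_J$. By Lemmas~\ref{lem:gamma}(a) and~\ref{lem:loo},
\[
\E\|f^\circ-\bar f\|^2\lesssim(L^{-1/10}+N^{-1})\,\E[y^2].
\]
We have $0\le\lambda_m-C_m(\Psi)=C_m(\Phi_2)\le2^{-J/2}$ and $\gamma_J\le\tilde\rho/(1+\rho)\le1$. So the multipliers defining $\bar f$ differ from those in the theorem by $O(L^{-1/10})$, uniformly in $m$ and $\rho$.

It remains to compare $\hat f$ and $f^\circ$. The Gram matrices satisfy $\mathbf\Phi+\rho I=\mathbf\Psi+\tilde\rho I+\Delta$. Let $\mathbf v^\circ$ be the coefficient vector of $f^\circ$. On $\Omega$ and for large $L$, in Euclidean norm,
\[
\|\mathbf v\|\le2\|\mathbf y\|,\qquad\|\mathbf v-\mathbf v^\circ\|\le4\cdot2^{-J/4}\|\mathbf y\| .
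\]
Moreover,
\[
\hat f-f^\circ=\sum_i(\mathbf v_i-\mathbf v_i^\circ)\Psi(x^i,\cdot)+\sum_i\mathbf v_i\Phi_2(x^i,\cdot),\qquad|\Psi|\le\Phi(1)\lesssim L^{1/\beta}.
\]
Hence $\E[\one_\Omega\|\hat f-f^\circ\|^2]\lesssim L^{2/\beta}N^22^{-J/2}\,\E[y^2]\lesssim L^{-1/10}\,\E[y^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
If $\lambda_m=0$, then $\hat f$ is orthogonal to $f$ and $N_L(f)=\infty$. We may thus assume $\lambda_m>0$, and hence $L\ge r/2-1$. We first show that, in every regime and for every $J\ge2$,
\begin{equation}\label{eq:NL}
\min\{2^{J/2},\gamma_J/\lambda_m\}\lesssim N_L(f)\lesssim1/\lambda_m .
\end{equation}

For the upper bound, apply Lemma~\ref{lem:loo} with $\Psi=\Phi$, $\tilde\rho=\rho\geq1$ and $N=\lceil\rho^2/\lambda_m\rceil$. Since $\lambda_m\le1$ and $\E[y^2]\le2$, we get $\E\|\hat f-f\|^2\le C/\rho$. Now take $\rho$ to be a large constant and use Markov's inequality.

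For the lower bound, note that $\|\hat f-f\|\le1/2$ implies
\[
\frac12\le\int\hat ff\,\mathrm d\mu=\lambda_m\sum_i\mathbf v_if(x^i).
\]
If $\|\Delta\|\le\gamma_J/2$, then $\mathbf\Phi+\rho I\succeq(\gamma_J/2)I$. The right-hand side is then at most $(2\lambda_m/\gamma_J)\|\mathbf y\|(\sum_if(x^i)^2)^{1/2}$, whose expectation is at most $3N\lambda_m/\gamma_J$. By \eqref{eq:delta} and Markov's inequality,
\[
\P(\|\hat f-f\|\le1/2)\le4N^22^{-J}+6N\lambda_m/\gamma_J .
\]
This proves \eqref{eq:NL}.

In the sparse regime, \eqref{eq:law} at $L=r^2$ and the inequality $r^D\le|\Lambda|$ give $N_{r^2}(f)\lesssim|\Lambda|r^2\W(A)$. Conversely, for every $L\geq r/2-1$, Theorem~\ref{thm:spec} gives
\[
1/\lambda_m\gtrsim|\Lambda|\,Le^{cr^2/L}\,\W(A)\gtrsim|\Lambda|\,r^2\,\W(A).
\]
Take $J=L^{1/10}$. For $r\ge r_0$ we have $\gamma_J\ge1/2$ and $2^{J/2}\ge\exp(cr^{1/10})\ge|\Lambda|r^2\W(A)$. The lower bound follows from \eqref{eq:NL}.

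In the other two regimes, $\lambda_m\le Ce^{-c_1r}$ for some $c_1>0$ and all $L$. Take $J=\varepsilon r$ if $D\ge2$, and $J=\varepsilon r/\log r$ if $D=1$. For a small constant $\varepsilon$, Lemma~\ref{lem:gamma}(b) gives $\gamma_J\ge e^{-c_1r/2}$, and \eqref{eq:NL} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pixel}}\label{A5}

Let $u$ vanish at $p$ and equal $1$ elsewhere. Then $t_n(p')$ is the probability that a particle of level $n$ at $p'$ produces a leaf at $p$. By Proposition~\ref{prop:brw},
\[
I_L(p)\asymp\frac1{q_L|\Lambda|}\sum_{p'\in\Lambda}t_L(p').
\]

Suppose that $D<2/\beta$, and put $\varepsilon_n=\delta\jp n^{D/2-1/\beta}$ with $\delta$ a small constant. We claim that $t_n\ge\varepsilon_nP^{n+1}(\cdot,p)$. This holds for $n=0$ if $\delta\le q_0$. If it holds for $n$, the bounds $g(t)\ge t(1-Ct^\beta)$ and $P^{n+1}\lesssim\jp n^{-D/2}$ give
\[
t_{n+1}\ge\varepsilon_n\big(1-C\delta^\beta/\jp n\big)P^{n+2}(\cdot,p).
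\]
Since $\varepsilon_{n+1}/\varepsilon_n\le1-c/\jp n$, the claim follows for small $\delta$. Thus $t_L(p')\gtrsim L^{-1/\beta}\asymp q_L$ for $|p'-p|\le2\sqrt L$ and large $L$, as required.

For the converse, $g(t)\le t$ gives $t_n\le P^{n+1}(\cdot,p)$. This settles the case $D>2/\beta$. If $D=2/\beta$, let $S_n=\sum_{p'}t_n(p')$, which does not depend on $p$. We have
\[
S_n-S_{n+1}\gtrsim\sum_{p'}t_n(p')^{1+\beta}.
\]
Suppose that $S_n$ had a positive limit. By the Gaussian bound, half of the mass of $t_n$ would lie in a box of volume $O(n^{D/2})$. Jensen's inequality would then give $S_n-S_{n+1}\gtrsim n^{-D\beta/2}=1/n$, which is not summable. Hence $S_n\to0$. Taking $n=\lfloor L/2\rfloor$, we conclude that
\[
t_L\le P^{L-n}t_n\lesssim S_nL^{-D/2}=o(q_L),
\]
uniformly over the sites. \qed

\end{document}
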